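\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\ep}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\dBL}{d_{\mathrm{BL}}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\step}[1]{\medskip\noindent{\em #1.}}

\begin{document}

\title{Dynamic scaling for a grain boundary particle system with frequent neighbor switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove dynamic scaling for a mean-field particle model of two-dimensional grain boundary coarsening. Grains have between $2$ and $M$ sides, six on average. They obey the von Neumann--Mullins law and change the topology of randomly chosen grains when they vanish. Each grain also triggers neighbor switches at rate $b/m(t)$, where $m(t)$ is the mean area. For all sufficiently large $b$, the kinetic equation has a unique self-similar solution of unit area. Its profile attracts every global solution of finite area, and $m(t)/t$ converges to a constant independent of the data.

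For the same $b$, the particle system concentrates on this profile, uniformly from a constant multiple of the largest initial area up to any time $T$. The failure probability is at most $Ke^{-\kappa A/T}$, where $A$ is the total area, so the exponent is proportional to the number of grains left at time $T$. For switching rates $bm^{-\alpha}$ with $0\le\alpha<1$ and any $b>0$, we show that the kinetic equation coarsens like $t^{1/(2-\alpha)}$ with a Rayleigh distribution of areas.

The main steps are a smoothing estimate in the internal clock of the system and a uniqueness theorem for solutions that emanate from zero area.
\end{abstract}

\section{Introduction}
\subsection{The particle system and kinetic equation}

Polycrystals and froths appear to forget their initial state. The mean cell area grows linearly in time, and the distribution of areas, in units of the mean, settles to a fixed profile. This is the statistical self-similarity hypothesis~\cite{Mullins}. We prove it for a mean-field particle system in which grains grow, shrink, vanish and switch neighbors, provided that switching is frequent.

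Fix $M\ge7$ and let $S=\{2,\dots,M\}$. A grain is a point $(s,x)\in S\times[0,\infty)$, where the class $s$ is its number of sides and $x$ is its area. Between events, $\dot x=v_s:=s-6$. There are two kinds of events.
\begin{itemize}
\item A grain of class $l\le5$ with zero area is removed. This is an event of type $l$. Simultaneous removals are carried out one at a time.
\item Each grain has an independent clock of rate $\beta$. A ring causes a neighbor switch, which is an event of type $0$.
\end{itemize}
Each type has a list of topological changes:
\begin{gather*}
\Delta_0=(-1,-1,1,1),\qquad \Delta_2=(-2,-2),\qquad \Delta_3=(-1,-1,-1),\\
\Delta_4=(-1,-1),\qquad \Delta_5=(-1,-1,1).
\end{gather*}
In an event of type $l$, for each entry $k$ of $\Delta_l$ we select a grain not yet selected and change its class from $s$ to $s+k$. The selection is among grains with $s+k\in S$, with probability proportional to a fixed weight $w^l_s>0$. The weights are arbitrary. For $l\ge2$ we use only that the entries of $\Delta_l$ lie in $\{-2,-1,1\}$ and sum to $l-6$. Thus a removal may also be allowed to trigger a fixed number of extra switches.

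We always assume Euler's relation, which says that the class distribution $p$ belongs to
\[
\PP=\Big\{p\in[0,1]^S:\ \sum p_s=1,\ \sum v_sp_s=0\Big\}.
\]
This relation is preserved, and hence so is the total area $A>0$. For $p\in\PP$, the classes $s\ge6$ have mass at least $1/(M-5)$ and the classes $s\le6$ have mass at least $1/5$. All selections are therefore possible until the number of grains falls to a fixed constant, and we then stop the process. With $m(t)$ the mean area, the switching rate is
\begin{equation}\label{eq:beta}
\beta=b\,m^{-\alpha},\qquad b>0,\quad 0\le\alpha\le1.
\end{equation}
The main case is $\alpha=1$. The clock rate is then proportional to the number of grains, and this is the only power compatible with the scaling $x\sim t$ of the von Neumann--Mullins law.

For $p\in\PP$, define Markov generators on $S$ by
\[
(Q_l(p)\phi)_s=\sum_{k\in\Delta_l}\frac{w^l_s\mathbf 1_{s+k\in S}}{\sum_r w^l_r\mathbf 1_{r+k\in S}\,p_r}\,(\phi_{s+k}-\phi_s).
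\]
They are smooth in $p$. Let $f=(f_s)$ be the number density, $N$ its total mass, $p$ its class distribution, and $m=A/N$. The kinetic equation is
\begin{equation}\label{eq:ke}
\partial_tf+v\,\partial_xf=\beta Q_0(p)^*f+\sum_{l=2}^5\frac{\dot L_l}{N}Q_l(p)^*f,\qquad \dot L_l=|v_l|f_l(0,t),
\end{equation}
with $f_s(0,t)=0$ for $s>6$. Here $*$ denotes the transpose.

By a \emph{solution} we mean a weakly continuous family of finite nonzero measures $\mu_t$ on $S\times[0,\infty)$, with finite positive area and $p(t)\in\PP$, together with continuous nondecreasing functions $L_l$, such that
\begin{equation}\label{eq:weak0}
d\la\phi,\mu\ra=\la v\phi_x+\beta Q_0(p)\phi,\mu\ra\,dt+\sum_{l=2}^5\Big(\frac{\la Q_l(p)\phi,\mu\ra}{N}-\phi_l(0)\Big)dL_l
\end{equation}
for all $\phi\in C_b^1$. Testing with truncations of $x$ shows that the area is constant. A solution is \emph{global} if it is defined for all $t\ge0$. Such solutions exist for all bounded initial densities with finite area and $p\in\PP$ (Remark~\ref{rem:exist}).

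\subsection{Self-similarity in grain boundary evolution}

Kinetic equations based on the von Neumann--Mullins law go back to Marder, Fradkov and Flyvbjerg, among others~\cite{Marder,Fradkov,Flyvbjerg}. They differ in their rules for topological change. Klobusicky and Menon~\cite{KM} isolated the coupling between removal and mutation in a one-species model and proved exponential concentration about its kinetic limit. Klobusicky~\cite{K} treated two species. The multi-species framework used here is due to Klobusicky, Menon and Pego~\cite{KMP}, who proved well-posedness for constant $\beta$ and also proposed tying the switching rate to the number of grains. These concentration results normalize the empirical measure by the initial number of grains. They say little once almost all grains have vanished, which is when scaling is expected.

For Fradkov's equation, well-posedness was proved in~\cite{HHNV} and existence of self-similar solutions in~\cite{HLN}. The latter paper identifies universal long-time asymptotics as a challenge and leaves uniqueness of the profile open. Convergence to self-similar form is known for some exactly solvable coarsening models~\cite{MP,MNP}. We know of no earlier convergence theorem for a grain growth model with neighbor switching, at either the kinetic or the particle level.

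Two differences from these models should be noted. First, the tables in~\cite{KMP} use one set of eligible classes for an entire event, which excludes the classes $2$ and $M$ from switching. We decide eligibility entry by entry, so a $2$-gon may gain a side and an $M$-gon may lose one. Second, in Fradkov's model all switches are driven by removals, whereas we need the independent clocks. Our theorems do not cover that model.

Several ideas in the proofs are borrowed. The internal clock comes from~\cite{KM}. Proving uniqueness of a profile near a solvable limit has precedents in~\cite{MM,Throm}. The correctors are the standard ones for diffusion limits~\cite{Kurtz}, and Tauberian arguments for coarsening appear in~\cite{MP}. Louat~\cite{Louat} postulated a diffusion equation with a Rayleigh profile, for the radius rather than the area.

\subsection{Statement of results}

Let $\nu\in\PP$ be the unique probability vector of the form $\nu_s\propto\vartheta^s/w^0_s$ with $\vartheta>0$. The birth-and-death generator $Q=Q_0(\nu)$ is irreducible and reversible with respect to $\nu$. Define $\chi\in\R^S$ and $D>0$ by
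\[
Q\chi=-v,\qquad \sum\nu_s\chi_s=0,\qquad D=\sum\nu_sv_s\chi_s .
\]
The vector $\chi$ is strictly increasing, since $\nu_sQ_{s,s+1}(\chi_{s+1}-\chi_s)=-\sum_{r\le s}\nu_rv_r>0$.

For a solution, or for the particle system, let $g_t$ be the law of $(s,x/m(t))$ for a grain chosen uniformly at time $t$. We write $\dBL$ for the bounded Lipschitz metric.

\subsubsection{Dynamic scaling for the kinetic equation}

\begin{theorem}\label{thm:kin}
Let $\alpha=1$. There is $b_0$, depending only on $M$, the lists and the weights, with the following property. For each $b\ge b_0$ there are $\gamma_b>0$ and a bounded, compactly supported probability density $\Phi_b$ on $S\times[0,\infty)$, with mean area $1$, such that:

(a) The function $f(x,t)=(\gamma_bt)^{-2}\Phi_b(x/\gamma_bt)$ solves \eqref{eq:ke} for $t>0$. It is the only solution of unit area of the form $t^{-2}\Phi(x/t)$.

(b) Every global solution satisfies
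\[
\lim_{t\to\infty}\frac{m(t)}{t}=\gamma_b,\qquad \lim_{t\to\infty}\dBL(g_t,\Phi_b)=0 .
\]

(c) As $b\to\infty$, $b\gamma_b\to\pi D/2$ and $\Phi_{b,s}(\xi)\to\nu_s\frac\pi2\xi e^{-\pi\xi^2/4}$ in $L^1$. The mean area of class $s$ under $\Phi_b$ is $1+\chi_s/b+O(b^{-2})$.
\end{theorem}

No closeness to the profile is assumed in (b). Part (c) shows that the removal rules, on which the physical models disagree, have no effect at leading order. It also shows that the mean area increases with the number of sides when $b$ is large.

The threshold $b_0$ comes from a compactness argument and is not explicit. By (c), the number of switches per removal is of order $b^2$, whereas the values reported for metals are of order one (see~\cite{HHNV}). We do not prove dynamic scaling for $\alpha=1$ and $b<b_0$.

\subsubsection{Concentration of the empirical measure}

\begin{theorem}\label{thm:part}
Let $\alpha=1$, $b\ge b_0$ and $\eta>0$. There are $K,\kappa>0$, depending only on $\eta$ and the parameters of the model, such that the following holds. Start the particle system from any configuration with mean class $6$ and total area $A$. Let $a>0$ be such that the grains larger than $a$ have total area at most $A/K$. Then for every $T\ge Ka$,
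\begin{equation}\label{eq:conc}
\prob\left(\sup_{Ka\le t\le T}\Big(\Big|\frac{m(t)}t-\gamma_b\Big|+\dBL(g_t,\Phi_b)\Big)>\eta\right)\le Ke^{-\kappa A/T}.
\end{equation}
The event is understood to include the case that the process stops before $T$.
\end{theorem}

One may always take $a$ to be the largest initial area. The configuration need not approximate a density; it may, for example, consist of identical hexagons. About $A/\gamma_bT$ grains remain at time $T$, so the estimate is informative until only a large constant number of grains is left. The Borel--Cantelli lemma gives a strong law.

\begin{corollary}
Let $\alpha=1$ and $b\ge b_0$. For each $n$, start with $n$ grains of mean class $6$, mean area $1$ and areas at most $a$, where $a$ is fixed. If $t_n\to\infty$ and $t_n\le T_n=o(n/\log n)$, then almost surely $m(t)/t\to\gamma_b$ and $g_t\to\Phi_b$, uniformly for $t\in[t_n,T_n]$.
\end{corollary}

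\subsubsection{Slower decay of the switching rate}

For $\alpha<1$ no condition on $b$ is needed. This range includes a constant rate $\beta$.

\begin{theorem}\label{thm:sub}
Let $0\le\alpha<1$ and $b>0$. Every global solution satisfies
\[
\lim_{t\to\infty}\frac{m(t)^{2-\alpha}}{t}=\frac{(2-\alpha)\pi D}{2b},
\]
and the area marginal of $g_t$ converges weakly to $\frac\pi2\xi e^{-\pi\xi^2/4}d\xi$.
\end{theorem}

\subsubsection{Outline of the paper}

Rescaled limits of the system could contain atoms, or avalanches in which mass is lost in zero time. Section~\ref{sec:clock} introduces a notion of solution that allows both, and proves a smoothing estimate. Section~\ref{sec:source} shows that solutions emanating from zero area are regular, with bounds uniform in $b$. Section~\ref{sec:unique} shows that there is at most one such solution when $b$ is large. Section~\ref{sec:conc} shows that every rescaled limit is of this kind and deduces Theorems~\ref{thm:kin} and~\ref{thm:part}. Section~\ref{sec:sub} proves Theorem~\ref{thm:sub}.

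\section{The internal clock}\label{sec:clock}

In Sections~\ref{sec:clock}--\ref{sec:conc} we take $\alpha=1$, put $\ep=1/b\le1$, and measure time in units of $b$. Multiplying a solution by a constant, we normalize its area to $1$. Unless stated otherwise, $C,c>0$ depend only on $M$, the lists and the weights. In particular they do not depend on $\ep$. Let $\bar v=\max|v_s|$. For $h,h'\in\R^S$ we write
\[
(h,h')=\sum h_sh_s'/\nu_s,\qquad |h|^2=(h,h),\qquad h\cdot h'=\sum h_sh'_s.
\]

\subsection{Generalized solutions}

We use $u=t+m$ as the independent variable. A \emph{generalized solution} on an interval consists of weakly continuous finite measures $\mu_u$ and continuous nondecreasing functions $t(u),L_l(u)$ with the following properties. We have $N>0$, $p\in\PP$ and $\la x,\mu_u\ra\le1$. With $m:=1/N$, the quantity $t+m-u$ is constant. Finally, for all $\phi\in C^1_b$,
\begin{gather}
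d\la\phi,\mu\ra=\ep^{-1}\la v\phi_x,\mu\ra\,dt+\la d\sA\,\phi,\mu\ra-\sum_l\phi_l(0)\,dL_l,\label{eq:weak}\\
d\sA=\ep^{-2}NQ_0(p)\,dt+N^{-1}\sum_lQ_l(p)\,dL_l .\notag
\end{gather}
Taking $\phi=1$ gives $N^{-1}\sum dL_l=dm/m$. So $t$ and $m$ are nondecreasing and $1$-Lipschitz in $u$, and the $L_l$ are locally Lipschitz. Every solution is a generalized solution after reparametrization. An interval on which $t$ is constant is an avalanche.

The definition is invariant under \emph{rescaling by $\lambda>0$}, which divides $x,t,u$ by $\lambda$ and multiplies masses by $\lambda$. Since $Q_0$ is Lipschitz on $\PP$,
\begin{equation}\label{eq:Omega}
d\sA=\ep^{-2}NQ\,dt+O(d\Omega),\qquad d\Omega:=\ep^{-2}N|p-\nu|\,dt+dm/m .
\end{equation}

\subsection{The distribution of classes}

Let $G(p)=Q_0(p)^*p$ and $G_l(p)=Q_l(p)^*p+p-e_l$, where $e_l$ is a coordinate vector. Test functions independent of $x$ give
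\begin{equation}\label{eq:p}
dp=\ep^{-2}NG(p)\,dt+N^{-1}\sum_lG_l(p)\,dL_l .
\end{equation}

\begin{lemma}\label{lem:ode}
(a) For $p,\tilde p\in\PP$ near $\nu$, we have $(G(p)-G(\tilde p),p-\tilde p)\le-c|p-\tilde p|^2$.

(b) There is a Lipschitz function $V$ on $\PP$, comparable to $|p-\nu|$, such that along every generalized solution
\begin{equation}\label{eq:V}
dV(p)\le-\tfrac12\ep^{-2}N|p-\nu|\,dt+C\,dm/m .
\end{equation}
\end{lemma}

\begin{proof}
{\em 1.} Let $a$ and $a'$ be the probability vectors on $\{2,\dots,M-1\}$ proportional to $w^0_sp_s$ and $w^0_{s+1}p_{s+1}$. Under $\dot p=G(p)$, the net flux from $s$ to $s+1$ is $2(a_s-a_s')$. At $p=\nu$ we have $a=a'=:\bar a$.

Consider a perturbation $(\nu_sy_s)$ tangent to $\PP$, and put $\nabla y_s=y_{s+1}-y_s$. The linearized flux is $-2\bar a_s(\nabla y_s-\bar a\cdot\nabla y)$. Hence
\[
(G'(\nu)\nu y,\nu y)=-2\operatorname{Var}_{\bar a}(\nabla y).
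\]
This vanishes only if $y$ is affine in $s$. The tangency conditions $\nu\cdot y=\nu\cdot(vy)=0$ then force $y=0$. Part (a) follows by continuity of $G'$.

\step{2} Let $\Theta_\sigma$ be the flow of $G$ on $\PP$. The nearest-neighbor rates of $Q_0(p)$ are bounded below, so $\Theta_\sigma p$ is strictly positive, uniformly for $\sigma\ge1$. The fluxes sum to zero, and therefore
\[
\frac{d}{d\sigma}\sum p_s\log\frac{p_s}{\nu_s}=-2\sum(a_s-a_s')\log\frac{a_s}{a_s'} .
\]
The right side is negative unless $a=a'$, that is, unless $p=\nu$. So all orbits converge to $\nu$. By (a) and compactness, there is $\sigma_0$ with $|\Theta_{\sigma_0}p-\nu|\le\frac12|p-\nu|$ on $\PP$.

Set $V(p)=\int_0^{\sigma_0}|\Theta_\sigma p-\nu|\,d\sigma$. This function is Lipschitz and comparable to $|p-\nu|$. Its derivative along the flow is $|\Theta_{\sigma_0}p-\nu|-|p-\nu|\le-\frac12|p-\nu|$. The last term of \eqref{eq:p} is $O(dm/m)$, which gives \eqref{eq:V}.
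\end{proof}

\subsection{A smoothing estimate}

For $h>0$ let $\omega_h(\mu)=h^{-1}\sup_y\mu(S\times[y,y+h])$.

\begin{lemma}\label{lem:smooth}
Consider a generalized solution on $[u_0,u_1]$, and let $\Delta t=t(u_1)-t(u_0)$.

(a) For $a\ge0$, we have $\la(x-a-\bar v\Delta t/\ep)_+,\mu_{u_1}\ra\le\la(x-a)_+,\mu_{u_0}\ra$.

(b) $N(u_0)-N(u_1)\le\mu_{u_0}(x\le4\Delta t/\ep)$ and $\omega_h(\mu_{u_1})\le M\omega_h(\mu_{u_0})$.

(c) If $R^{-1}\le m\le R$ and $\Delta t\ge1$, then
\[
\omega_h(\mu_{u_1})\le C_R(\Delta t)^{-1/2}+Me^{-c_R\Delta t/\ep^2}\omega_h(\mu_{u_0}).
\]

(d) There is a constant $T_0$ such that $\Delta t\le T_0$ whenever $1\le m\le2$. In general, $\Delta t\le T_0\,m(u_1)$.
\end{lemma}

\begin{proof}
{\em 1.} Let $\mathsf s_u$ be the inhomogeneous Markov chain on $S$ with generator $d\sA/du$, which is bounded and measurable. Put $Z_u=\ep^{-1}\int_u^{u_1}v_{\mathsf s}\,dt$. For $0\le\psi\in C_b^2(S\times\R)$, the function $\E_{u,s}\psi(\mathsf s_{u_1},x+Z_u)$ solves the backward equation. Use it in \eqref{eq:weak}, which extends to $u$-dependent test functions by mollification. The boundary term is nonpositive, so with $Z=Z_{u_0}$,
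\begin{equation}\label{eq:comp}
\la\psi,\mu_{u_1}\ra\le\int\E_{u_0,s}\psi(\mathsf s_{u_1},x+Z)\,\mu_{u_0}(ds,dx).
\end{equation}
This inequality between measures extends to all Borel $\psi\ge0$. It gives (a) and the second part of (b).

For the first part of (b), test with $\psi(x-4(t(u_1)-t(u))/\ep)$, where $\psi$ is independent of the class, nondecreasing, and zero on $(-\infty,0]$. Since $v\ge-4$, the pairing with $\mu_u$ is nondecreasing. Now let $\psi\uparrow\mathbf 1_{(0,\infty)}$.

\step{2} For (c), choose $J=\lfloor\Delta t/\ep^2\rfloor$ consecutive blocks, on each of which $t$ increases by $\ep^2$. On a block, the integrated jump rate out of any class is at most $C(R+\log R)$. Each nearest-neighbor rate is at least $c_R\ep^{-2}dt$.

Hence, from any starting class, the chain is in class $6$ at the midpoint of the block with probability at least $c_R$. Consider the paths that then jump exactly once, to class $7$. The value of $t$ at this jump has a sub-probability density at least $c_R\ep^{-2}$ on the second half of the block. Since $v_6=0$ and $v_7=1$, the joint law of the final class and the displacement over the block dominates
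\[
c_R\,\delta_7\otimes(\lambda_s*\mathcal U).
\]
Here $\mathcal U$ is uniform on $[0,\ep/2]$, and $\lambda_s$ is a probability measure depending on the block and the starting class. The constant $c_R$ depends on neither.

\step{3} Split each block according to this minorization, using independent coins. This represents $Z$ as $Z'+U_1+\dots+U_\Sigma$, where $\Sigma$ is binomial with parameters $(J,c_R)$, and the $U_i$ are independent with law $\mathcal U$ and independent of $(Z',\Sigma)$. A sum of $k\ge1$ such variables has density at most $C/(\ep\sqrt k)$. Also $\E[\Sigma^{-1/2};\Sigma\ge1]\le C_RJ^{-1/2}$.

The law of $Z$ is therefore the sum of a measure with density at most $C_R(\Delta t)^{-1/2}$ and a measure of mass $(1-c_R)^J$. Inserting this in \eqref{eq:comp} gives (c).

\step{4} If $1\le m\le2$, Markov's inequality gives $\mu_{u_1}(x\le4)\ge\frac14$, so $\omega_4(\mu_{u_1})\ge\frac1{16}$. Since $\omega_4(\mu_{u_0})\le\frac14$, part (c) bounds $\Delta t$. For the last assertion, rescale and sum over the ranges $2^{-i-1}\le m/m(u_1)\le2^{-i}$.
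\end{proof}

\section{Regularity of source solutions}\label{sec:source}

A \emph{source solution} is a generalized solution on $(0,\infty)$ with $t\ge0$, $t+m=u$ and area $1$, such that $\mu_u$ is supported in $\{x\le\bar vt(u)/\ep\}$. This class is invariant under rescaling. Both $t$ and $m$ tend to $0$ as $u\to0$.

\subsection{Pointwise estimates}

\begin{lemma}\label{lem:reg}
For all sufficiently small $\ep$, every source solution can be parametrized by $t\in(0,\infty)$ and has a density $f$. It satisfies
\begin{equation}\label{eq:reg}
ct\le m\le Ct,\qquad \|f(t)\|_\infty\le\frac C{t^2},\qquad \dot L_l\le\frac C{\ep t^2},\qquad |p-\nu|\le C\ep .
\end{equation}
Moreover, $d\sA=(\ep^{-2}NQ+B)\,dt$ with $B\mathbf 1=0$, and $\Lambda=d\Omega/dt$ satisfies
\begin{equation}\label{eq:Lambda}
|B|\le C\Lambda,\qquad \Lambda\le\frac C{\ep t},\qquad \int_t^{2t}\Lambda\le C .
\end{equation}
\end{lemma}

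\begin{proof}
{\em 1.} Lemma~\ref{lem:smooth}(d) gives $t\le T_0m$. By \eqref{eq:V}, $d(mV)\le-\frac12\ep^{-2}|p-\nu|\,dt+C\,dm$. Integrating from $u=0$ gives
\begin{equation}\label{eq:mOmega}
\int_0^um\,d\Omega\le Cm(u).
\end{equation}
The supports are compact, so $x^2$ and $x\chi$ are admissible test functions. By \eqref{eq:Omega} and $Q\chi=-v$,
\begin{align*}
d\la x^2,\mu\ra&=2\ep^{-1}\la xv,\mu\ra\,dt,\\
d\la x\chi,\mu\ra&=\ep^{-1}N\,(v\chi)\cdot p\,dt-\ep^{-2}N\la xv,\mu\ra\,dt+O(d\Omega).
\end{align*}
Consequently
\[
d\big(\la x^2,\mu\ra+2\ep m\la x\chi,\mu\ra\big)=2(v\chi)\cdot p\,dt+O(\ep m\,d\Omega).
\]
The expression on the left tends to $0$ as $u\to0$. The Cauchy--Schwarz inequality and \eqref{eq:mOmega} now give $m\le\la x^2,\mu\ra\le Ct+C\ep m$. Thus $m\le Ct$ for small $\ep$.

\step{2} Choose $u_0<u_1$ with $t(u_1)=2t(u_0)$, and apply Lemma~\ref{lem:smooth}(c) after rescaling by $t(u_0)$. The quantity $Y=t^2\omega_h(\mu)$ satisfies
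\[
Y(u_1)\le C+4Me^{-c/\ep^2}Y(u_0)\le C+\tfrac12Y(u_0)
\]
for small $\ep$. For fixed $h$ we have $Y\le Ct/h$, which tends to $0$ as $u\to0$. Iteration gives $Y\le C$, uniformly in $h$. This is the bound on the density.

\step{3} Lemma~\ref{lem:smooth}(b) now gives $N(u_0)-N(u_1)\le C\Delta t/(\ep t(u_0)^2)$. So there are no avalanches, $t(u)$ is locally bi-Lipschitz, and the bound on $\dot L_l$ holds. Then \eqref{eq:V} implies
\[
\dot V\le-\frac{c}{\ep^2t}V+\frac{C}{\ep t}\qquad\text{on }(0,\infty).
\]
Since $V$ is bounded, $V\le C\ep$. Finally, \eqref{eq:Lambda} follows from \eqref{eq:Omega}, \eqref{eq:reg} and \eqref{eq:mOmega}.
\end{proof}

\subsection{Energy estimates}

For $h:(0,\infty)\to\R^S$, let $\|h\|$ be the $L^2$ norm of $|h|$. Put $\rho=\sum h_s$ and $h^\perp=h-\rho\nu$. We consider the linear problem
\begin{equation}\label{eq:lin}
\partial_th+\ep^{-1}v\,\partial_xh=\ep^{-2}NQ^*h+\ep^{-1}r,\qquad v_sh_s(0,t)=-\ep j_s(t),
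\end{equation}
where $\sum r_s=0$, $j_s=0$ for $s\ge6$, and $ct\le1/N\le Ct$. No boundary condition is imposed for $s=6$.

In all our applications, $h$ and $r$ are bounded and compactly supported in $x$, locally uniformly in $t$. Each component of $h$ is then given by integration along characteristics. This justifies the traces, the continuity of $h$ in $L^2$, and the computations below. In particular, \eqref{eq:weak} shows that a source solution solves \eqref{eq:lin} with $j_l=\dot L_l$ and $r=\ep B^*f$.

\begin{lemma}\label{lem:energy}
Such solutions of \eqref{eq:lin} satisfy
\begin{align}
\frac d{dt}\|h\|^2+c\ep|j|^2+\frac c{\ep^2t}\|h^\perp\|^2&\le Ct\|r\|^2,\label{eq:E1}\\
\frac d{dt}\|x^2h\|^2+\frac c{\ep^2t}\|x^2h^\perp\|^2&\le Ct\big(\|h\|\,\|x^2h\|+\|x^2r\|^2\big).\label{eq:E2}
\end{align}
\end{lemma}

\begin{proof}
Reversibility and irreducibility give $(Q^*h,h)\le-c|h^\perp|^2$. Also $(r,h)=(r,h^\perp)$. Take the inner product of \eqref{eq:lin} with $2h$ and integrate in $x$. The transport term contributes $\ep\sum_{s<6}j_s^2/(|v_s|\nu_s)$ to the left side, and Young's inequality gives \eqref{eq:E1}.

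With the weight $x^4$, the transport term instead contributes $4\ep^{-1}\int x^3(vh,h)\,dx$ to the right side. Since $v\cdot\nu=0$, we have $|(vh,h)|\le C|h||h^\perp|$. This contribution is therefore at most $C\ep^{-1}\|xh\|\,\|x^2h^\perp\|$. Young's inequality and $\|xh\|^2\le\|h\|\,\|x^2h\|$ give \eqref{eq:E2}.
\end{proof}

The following norm is invariant under rescaling:
\[
[h]_t=t^{3/2}\|h(t)\|+t^{-1/2}\|x^2h(t)\| .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:L1}
\int_0^\infty|h|\,dx\le\frac Ct[h]_t,\qquad \int_x^\infty|h|\,dy\le Ct^{1/2}x^{-3/2}[h]_t .
\end{equation}

\begin{lemma}\label{lem:weighted}
For all sufficiently small $\ep$, every source solution satisfies $[f]_t\le C$ for all $t>0$. For each compact interval $I\subset(0,\infty)$,
\begin{equation}\label{eq:fperp}
\int_I\|(1+x^2)\ep B^*f\|^2dt\le C_I\ep,\qquad \int_I\|(1+x^2)f^\perp\|^2dt\le C_I\ep^2 .
\end{equation}
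\end{lemma}

\begin{proof}
By \eqref{eq:reg}, $\|f\|^2\le CN\|f\|_\infty\le Ct^{-3}$. Let $y=\|x^2f\|$. Then \eqref{eq:E2} and \eqref{eq:Lambda} give $\dot y\le Ct^{-1/2}+C\ep\Lambda y$, and hence
\[
y(t)\le C(t/t_0)^{C\ep}y(t_0)+C\int_{t_0}^t(t/\sigma)^{C\ep}\sigma^{-1/2}d\sigma .
\]
The support condition gives $y(t_0)\le C\ep^{-2}t_0^{1/2}$. If $C\ep\le\frac14$, we let $t_0\to0$ and obtain $y\le Ct^{1/2}$.

The first bound in \eqref{eq:fperp} follows from $\int_I\Lambda^2\le C_I/\ep$. The second then follows from Lemma~\ref{lem:energy}.
\end{proof}

\section{Uniqueness of the source solution}\label{sec:unique}

We prove uniqueness by passing to the limit $\ep\to0$ in the normalized difference of two source solutions. In this section $I$ denotes an arbitrary compact subinterval of $(0,\infty)$.

\subsection{The diffusion limit}

For a function $W$ on $(0,\infty)$, let $\hat W(\xi)=\int_0^\infty W(x)\cos(\xi x)\,dx$.

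\begin{lemma}\label{lem:diff}
Let $h_k$ solve \eqref{eq:lin} with $\ep_k\to0$ and coefficients $N_k,r_k$. Assume that $\sup_t[h_k]_t\le C$ and $\int_I\|(1+x^2)r_k\|^2\le C_I$. Put $W_k(x,t)=\int_x^\infty\rho_k(y,t)\,dy$. Along a subsequence, for every $I$:

(a) $W_k\to W$ uniformly on $[0,\infty)\times I$ and in $C(I;L^1\cap L^2)$. Also $\partial_tW_k\rightharpoonup\partial_tW$ and $h_k\to-\nu\,\partial_xW$ in $L^2((0,\infty)\times I)$.

(b) If $N_k\to\bar N$ locally uniformly and $\chi\cdot r_k\rightharpoonup R$ in $L^2((0,\infty)\times I)$, then
\[
\bar N\partial_t\hat W=-D\xi^2\hat W+\hat R,\qquad |\hat W(\xi,t)-\hat W(0,t)|\le C(t|\xi|)^{1/2}.
\]
\end{lemma}

\begin{proof}
{\em 1.} By Lemma~\ref{lem:energy}, the quantities $\ep_k\int_I|j_k|^2$ and $\ep_k^{-2}\int_I\|(1+x^2)h_k^\perp\|^2$ are bounded. Summing \eqref{eq:lin} over classes gives
\begin{equation}\label{eq:Wt}
\partial_tW_k=\ep_k^{-1}v\cdot h_k=\ep_k^{-1}v\cdot h_k^\perp .
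\end{equation}
Thus $W_k$ is bounded in $L^\infty(I;H^1)\cap H^1(I;L^2)$, and it decays uniformly in $x$ by \eqref{eq:L1}. The Arzel\`a--Ascoli theorem and weak compactness give the assertions about $W_k$ and $\partial_tW_k$.

\step{2} Multiply \eqref{eq:lin} by $\ep_k\chi$ and sum over classes. By \eqref{eq:Wt},
\[
\ep_k\partial_t(\chi\cdot h_k)+\partial_x\big((v\chi)\cdot h_k\big)=-N_k\partial_tW_k+\chi\cdot r_k .
\]
In the interior, $(v\chi)\cdot h_k=-D\partial_xW_k+(v\chi)\cdot h_k^\perp$. At $x=0$ the same quantity equals $-\ep_k\chi\cdot j_k$, which is $O(\ep_k^{1/2})$ in $L^2(I)$. Hence, for every $\zeta\in H^1((0,\infty)^2)$ that vanishes for $t\notin I$,
\begin{equation}\label{eq:H1}
\left|\iint(N_k\partial_tW_k-\chi\cdot r_k)\zeta+D\,\partial_xW_k\,\partial_x\zeta\right|\le C_I\ep_k^{1/2}\|\zeta\|_{H^1}.
\end{equation}
No condition on $\zeta$ at $x=0$ is required.

\step{3} Take $\zeta=\psi(t)(W_k-W)$, with $\psi\ge0$ a smooth cutoff. These functions are bounded in $H^1$ and tend to zero in $L^2$. So \eqref{eq:H1} gives $\iint\psi\,\partial_xW_k\,\partial_x(W_k-W)\to0$. Together with weak convergence, this shows that $\partial_xW_k$ converges strongly. Since $h_k^\perp\to0$, part (a) follows.

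\step{4} Passing to the limit in \eqref{eq:H1} gives $\bar N\partial_tW=D\partial_x^2W+R$ with the Neumann condition, in the weak sense. The weighted bounds make $\partial_tW$, $\partial_xW$ and $R$ integrable in $x$, so we may test with $\cos(\xi x)$. The last inequality in (b) follows from $|W|\le Ct^{1/2}x^{-3/2}$.
\end{proof}

Let $\Gamma(x,\tau)=(\pi\tau)^{-1/2}e^{-x^2/4\tau}$, so that $\hat\Gamma=e^{-\xi^2\tau}$.

\begin{lemma}\label{lem:limit}
For any source solutions $f_k$ with $\ep_k\to0$, the convergence in Lemma~\ref{lem:diff}(a) holds with limit $\bar W=\Gamma(x,\tau(t))$, where $\tau=\pi D^2t^2/4$. In particular, $N_k\to\bar N=(\pi\tau)^{-1/2}=2/(\pi Dt)$ locally uniformly.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:diff} applies by Lemma~\ref{lem:weighted}, with $R=0$. Along a subsequence, $N_k=W_k(0,\cdot)$ converges to $\bar N=\bar W(0,\cdot)$. Also $\int\bar W\,dx=1$, since this integral is the area.

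Put $\tau=D\int_0^t\bar N^{-1}$, which is finite by \eqref{eq:reg}. The cosine transform of $\bar W$ tends to $1$ as $t\to0$, so it equals $e^{-\xi^2\tau}$. Hence $\bar N=(\pi\tau)^{-1/2}$ and $\dot\tau=D\sqrt{\pi\tau}$. Since $\tau>0$ for $t>0$, this determines $\tau$. All subsequences therefore have the same limit.
\end{proof}

\subsection{The difference of two source solutions}

\begin{theorem}\label{thm:unique}
There is $\ep_0>0$ such that for each $\ep\le\ep_0$ there is at most one source solution.
\end{theorem}

\begin{proof}
{\em 1.} Suppose there are distinct source solutions $f,\tilde f$ for each term of a sequence $\ep\to0$. We suppress the index of the sequence. By Lemma~\ref{lem:weighted}, $\delta=\sup_t[f-\tilde f]_t$ is finite and positive. Define
\[
h=\frac{f-\tilde f}\delta,\qquad z=\frac{N-\tilde N}\delta,\qquad q=\frac{p-\tilde p}\delta,\qquad j_l=\frac1\delta\frac{d}{dt}(L_l-\tilde L_l).
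\]
After rescaling both solutions by the same factor, we may assume that
\begin{equation}\label{eq:norm}
[h]_t\le1\quad\text{for all }t>0,\qquad [h]_1\ge\tfrac12 .
\end{equation}
By \eqref{eq:L1}, $|z|\le C/t$ and $|q|\le C$. The function $h$ solves \eqref{eq:lin} with $r=r_0+r_1$, where
\[
r_0=\ep^{-1}z\,Q^*\tilde f,\qquad r_1=\ep B^*h+\ep\delta^{-1}(B-\tilde B)^*\tilde f .
\]
Since $Q^*\tilde f=Q^*\tilde f^\perp$, \eqref{eq:fperp} gives
\begin{equation}\label{eq:r0}
\int_I\|(1+x^2)r_0\|^2\le C_I\sup_Iz^2 .
\end{equation}

\step{2} We show that $r_1$ is negligible. In this step the constants depend on $I=[t_0,t_1]$. Recall that
\[
B=\ep^{-2}N(Q_0(p)-Q)+N^{-1}\sum\dot L_lQ_l(p).
\]
It follows that $\delta^{-1}|B-\tilde B|\le C(\ep^{-2}|q|+|j|+\tilde\Lambda)$ on $I$. By \eqref{eq:Lambda}, $\int_I(\Lambda^2+\tilde\Lambda^2)\le C/\ep$. Hence
\begin{equation}\label{eq:r1}
\int_I\|(1+x^2)r_1\|^2\le C\ep+C\int_I\big(\ep^{-2}|q|^2+\ep^2|j|^2\big).
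\end{equation}
Subtracting the two copies of \eqref{eq:p} gives
\[
\dot q=\ep^{-2}N\delta^{-1}\big(G(p)-G(\tilde p)\big)+O(|j|+\tilde\Lambda).
\]
Both $p$ and $\tilde p$ are within $C\ep$ of $\nu$, so Lemma~\ref{lem:ode}(a) applies. With Young's inequality it gives
\[
\frac d{dt}|q|^2+c\ep^{-2}|q|^2\le C\ep^2(|j|^2+\tilde\Lambda^2).
\]
Therefore
\begin{equation}\label{eq:q}
\ep^{-2}\int_I|q|^2\le C|q(t_0)|^2+C\ep+C\ep^2\int_I|j|^2 .
\end{equation}
Inserting \eqref{eq:r0}--\eqref{eq:q} in \eqref{eq:E1}, we find
\[
\ep\int_I|j|^2\le C+C\ep^2\int_I|j|^2 .
\]
The integral is finite by \eqref{eq:reg}, so the last term can be absorbed. Thus $\int_I|j|^2\le C/\ep$ for small $\ep$, and then $\int_I|q|^2\le C\ep^2$.

These bounds hold for every $I$. We can therefore find $t_0'\in[t_0/2,t_0]$ with $|q(t_0')|\le C\ep$. Applying \eqref{eq:q} on $[t_0',t_1]$, and then \eqref{eq:r1}, we obtain
\begin{equation}\label{eq:r1small}
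\int_I\|(1+x^2)r_1\|^2\le C_I\ep .
\end{equation}

\step{3} Lemma~\ref{lem:diff} now applies to $h$. Let $W$ be the limit along a subsequence. Then $z$ converges locally uniformly to $\bar z=W(0,\cdot)$. The areas of $f$ and $\tilde f$ agree, so $\hat W(0,t)=0$. Hence $\hat W(\xi,t)\to0$ as $t\to0$.

By \eqref{eq:Wt} for $\tilde f$ and Lemma~\ref{lem:limit},
\[
\chi\cdot r_0=-z\,\ep^{-1}v\cdot\tilde f\rightharpoonup-\bar z\,\partial_t\bar W .
\]
Use $\tau$ as the time variable. Since $\dot\tau=D/\bar N$, Lemma~\ref{lem:diff}(b) reads
\[
\partial_\tau\hat W=-\xi^2\hat W+\frac{\bar z}{\bar N}\,\xi^2e^{-\xi^2\tau}.
\]
The ratio $\bar z/\bar N$ is bounded on $(0,\infty)$. The solution with zero initial value is
\[
W=\theta(\tau)\,\partial_\tau\Gamma,\qquad \theta(\tau)=-\int_0^\tau\frac{\bar z}{\bar N}\,d\tau',\qquad |\theta(\tau)|\le C\tau .
\]
Evaluating at $x=0$ gives $\bar z=-\theta\bar N/2\tau$, and so $\theta'=\theta/2\tau$. Thus $\theta$ is a multiple of $\sqrt\tau$. The bound $|\theta|\le C\tau$ forces $\theta=0$, and hence $W=0$.

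\step{4} It follows that $h\to0$ in $L^2((0,\infty)\times I)$ and $z\to0$ uniformly on $I$. By \eqref{eq:r0} and \eqref{eq:r1small}, $\int_I\|(1+x^2)r\|^2\to0$.

Integrate \eqref{eq:E1} from $t$ to $1$, and average over $t\in[\frac12,1]$. This gives $\|h(1)\|\to0$. Next integrate \eqref{eq:E2} from any $t_0\in(0,1)$ to $1$. By \eqref{eq:norm},
\[
\|x^2h(1)\|^2\le\|x^2h(t_0)\|^2+o(1)\le t_0+o(1).
\]
Since $t_0$ is arbitrary, $[h]_1\to0$. This contradicts \eqref{eq:norm}.
\end{proof}

\section{Uniform concentration of the empirical measure}\label{sec:conc}

Decrease $\ep_0$ so that Lemmas~\ref{lem:reg} and~\ref{lem:weighted} hold for $\ep\le\ep_0$, and set $b_0=1/\ep_0$. Fix $\ep\le\ep_0$. Constants in this section may depend on $\ep$, except in the proof of Theorem~\ref{thm:kin}(c). The change of time unit affects only the constants in Theorem~\ref{thm:part}.

\subsection{Approximate solutions}

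To view the particle system \emph{at scale $\lambda$}, divide areas and time by $\lambda$ and give each grain mass $1/n$, where $n=A/\lambda$. The resulting empirical measure has area $1$, and $1/N$ is the rescaled mean area. Let $nL_l$ count the removed grains of class $l$.

We parametrize a trajectory by assigning to $u$ the first state with $t+m\ge u$, simultaneous events being taken in order. Let $\mathcal R_\phi$ be the integrated difference between the two sides of \eqref{eq:weak}, with integrands evaluated just before each event. Fix a sequence $\phi_1,\phi_2,\dots\in C_c^2(S\times\R)$ that is dense in $C^1_0$ and, as a set, invariant under dyadic dilations of $x$.

\begin{lemma}\label{lem:compact}
Consider a sequence of generalized solutions, or of rescaled trajectories with $n\to\infty$, whose domains eventually contain each compact subset of an open interval. Suppose that on each such subset $t$, $N$ and $1/N$ are bounded, and the oscillation of $\mathcal R_{\phi_i}$ tends to zero for every $i$. Then a subsequence converges locally uniformly to a generalized solution, with the measures converging in $\dBL$.
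\end{lemma}

\begin{proof}
Up to errors $O(1/n)$, the functions $t$, $m$ and $L_l$ are uniformly Lipschitz in $u$ on compact sets. We normalize the $L_l$ to vanish at a fixed point. By \eqref{eq:weak}, each $\la\phi_i,\mu_u\ra$ is uniformly Lipschitz up to an error tending to zero. The area bound gives tightness, so the Arzel\`a--Ascoli argument yields a convergent subsequence.

The integrands in \eqref{eq:weak} converge uniformly, and so do the monotone integrators. Thus \eqref{eq:weak} holds in the limit for each $\phi_i$, and by approximation for all $\phi\in C^1_b$. The other conditions in the definition pass to the limit.
\end{proof}

Let $T_1=T_0+1$, with $T_0$ from Lemma~\ref{lem:smooth}(d). For $i\in\mathbb Z$, \emph{window $i$} is the part of the trajectory on which $2^i\le m<2^{i+1}$, including the removal that ends it. We truncate the window after time $T_12^i$ if it lasts that long. It is \emph{$k$-good} if, at scale $2^i$, each of $\mathcal R_{\phi_1},\dots,\mathcal R_{\phi_k}$ oscillates by at most $1/k$ on it. An empty window is $k$-good.

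\begin{lemma}\label{lem:window}
(a) Window $i$ fails to be $k$-good with probability at most $C_k\exp(-c_kA/2^i)$.

(b) There is $k_0$ such that, if $k\ge k_0$ and $A/2^i\ge k_0$, a $k$-good window $i$ is not truncated.
\end{lemma}

\begin{proof}
(a) Work at scale $2^i$, so that $\frac12<N\le1$ before each event. We may assume that $n=A/2^i$ is large. There are at most $n$ removals in the window. Let $\Pi$ count the switches. It has intensity $\ep^{-2}nN^2$, so the total number of events is at most $Cn$, except with probability $e^{-cn}$.

An event of type $l$ changes $\la\phi,\mu\ra$ by $O(1/n)$. Given the type and the preceding state, the mean change is
\[
\frac1n\Big(\frac{\la Q_l(p)\phi,\mu\ra}{N}-\mathbf 1_{l\ne0}\,\phi_l(0)\Big)+O(n^{-2}).
\]
The error accounts for the removed grain and for sampling without replacement. Hence $\mathcal R_\phi$ is the sum of three terms:
\begin{itemize}
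\item a martingale indexed by the events, with increments $O(1/n)$;
\item the compensated integral $n^{-1}\int N^{-1}\la Q_0(p)\phi,\mu\ra\,(d\Pi-\ep^{-2}nN^2dt)$;
\item an error $O(n^{-2})$ for each event.
\end{itemize}
Azuma's maximal inequality controls the first term over the first $Cn$ events. The second has jumps $O(1/n)$ and predictable quadratic variation $O(1/n)$, so Bernstein's inequality for compensated counting processes controls it. The third is $O(1/n)$. Each term therefore exceeds $1/(6k)$ in absolute value with probability at most $C_ke^{-c_kn}$. A union bound over $\phi_1,\dots,\phi_k$ proves (a).

(b) Otherwise there is a sequence of truncated windows with $k\to\infty$ and $n\to\infty$. Shift time so that each starts at $t=0$. Lemma~\ref{lem:compact} then produces a generalized solution with $1\le m\le2$ on which $t$ increases by more than $T_0$. This contradicts Lemma~\ref{lem:smooth}(d).
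\end{proof}

\subsection{Proof of Theorem~\ref{thm:part}}

{\em 1.} For $k\ge k_0$, call $(A,a,T)$ and an initial configuration \emph{$k$-admissible} if $A\ge k^2T$, $T\ge ka$, and the grains larger than $a$ have total area at most $A/k$. Let $\mathcal G_k$ be the event that every window with $2^i\le kT$ is $k$-good. Summing Lemma~\ref{lem:window}(a) over these windows gives, with new constants,
\begin{equation}\label{eq:Gk}
\prob(\mathcal G_k^c)\le C_ke^{-c_kA/T}.
\end{equation}
On $\mathcal G_k$ none of these windows is truncated. Adding their durations gives
\begin{equation}\label{eq:lower}
t\le2T_1m(t)\qquad\text{as long as }m(t)\le kT .
\end{equation}
No grain grows faster than $\bar v/\ep$. So at scale $1$, on every trajectory,
\begin{equation}\label{eq:tail}
\la(x-a-\bar vt/\ep)_+,\mu_t\ra\le1/k,\qquad\text{and hence}\qquad m(t)\le2(a+\bar vt/\ep).
\end{equation}
In particular $m\le CT$ up to time $T$. For large $k$, the process therefore does not stop before $T$.

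\step{2} Let $k\to\infty$. For each $k$, take any $k$-admissible data, any trajectory in $\mathcal G_k$, and any time $t_k\in[ka,T]$. View this trajectory at the dyadic scale $\lambda_k$ with $1\le t_k/\lambda_k<2$. Then $n\to\infty$, $a/\lambda_k\to0$, and the initial value of $u=t+m$ tends to zero.

Fix a compact set of $u$ in $(0,\infty)$. On this set the rescaled mean area is bounded above because $t+m=u+O(1/n)$. It is bounded below by \eqref{eq:lower}. So the set meets a bounded number of windows, all at scales comparable to $\lambda_k$ and all $k$-good. By the dilation invariance of $\{\phi_i\}$, the residuals tend to zero.

Lemma~\ref{lem:compact} gives a subsequence converging to a generalized solution on $(0,\infty)$ with $t+m=u$. By \eqref{eq:tail}, the limit is supported in $\{x\le\bar vt/\ep\}$ and no area escapes to infinity. It is therefore a source solution. By \eqref{eq:tail} again, the times $t_k$ correspond to values of $u$ in a compact subset of $(0,\infty)$.

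\step{3} Such sequences exist. Take $a=1$, $T=k$, and enough hexagons of unit area that the right side of \eqref{eq:Gk} is less than $1$. Hence a source solution $f$ exists, and it is unique by Theorem~\ref{thm:unique}.

Every rescaling $\lambda^2f(\lambda x,\lambda t)$ is also a source solution, so it equals $f$. Consequently $m=\gamma t$ and $f=m^{-2}\Phi_b(x/m)$, for a constant $\gamma>0$ and a probability density $\Phi_b$ with mean area $1$. This density is compactly supported by definition and bounded by Lemma~\ref{lem:reg}. In the original time unit the growth constant is $\gamma_b=\gamma/b$.

\step{4} By steps 2 and 3, $m(t_k)/t_k\to\gamma$ and $g_{t_k}\to\Phi_b$ for every sequence as in step 2. Given $\eta$, there is therefore a $k$ such that, for all $k$-admissible data, the deviation in \eqref{eq:conc} is at most $\eta$ throughout $[ka,T]$ on the event $\mathcal G_k$. When $A\ge k^2T$, the theorem follows from \eqref{eq:Gk} with $K$ large. When $A<k^2T$, we enlarge $K$ so that the right side of \eqref{eq:conc} exceeds $1$. \qed

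\subsection{Proof of Theorem~\ref{thm:kin}}

{\em 1.} Take a global solution of unit area and times $t_k\to\infty$. Rescale the solution by $t_k$. Lemma~\ref{lem:smooth}(d) replaces \eqref{eq:lower}. Lemma~\ref{lem:smooth}(a), with $a=\sqrt{t_k}$, replaces \eqref{eq:tail}, because $\la(x-\sqrt{t_k})_+,\mu_0\ra\to0$. The residuals vanish identically. Step 2 above shows that every subsequential limit is the source solution. This proves (b).

The source solution is the solution described in (a). Any other self-similar solution of unit area is, after a time shift, a global solution. It therefore has the same profile and growth constant by (b).

\step{2} Lemma~\ref{lem:limit} gives $b\gamma_b=\gamma\to\pi D/2$. It also gives $f\to-\nu\,\partial_x\bar W$ in $L^2((0,\infty)\times[1,2])$. By self-similarity the convergence holds in $L^2$ at $t=1$, and by \eqref{eq:L1} it holds in $L^1$. Substituting $x=\sqrt{\pi\tau}\,\xi$ yields the Rayleigh density in (c).

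\step{3} For the self-similar solution, $p$, $t\Lambda$ and the class areas $Y_s=\int xf_s\,dx$ are constant in time. So \eqref{eq:Lambda} gives $\Lambda(1)\le C$. Hence $|p-\nu|\le C\ep^2$ and $|B(1)|\le C$. Testing the equation with $x$ in each class gives
\[
0=\ep^{-1}Nvp+\ep^{-2}NQ^*Y+B^*Y,\qquad\text{so}\qquad Q^*Y=-\ep v\nu+O(\ep^2).
\]
By reversibility, $Q^*(\nu\chi)=-v\nu$. Since $\sum Y_s=1$, we obtain $Y_s=\nu_s(1+\ep\chi_s)+O(\ep^2)$. The mean area of class $s$ under $\Phi_b$ is $Y_s/p_s$, which completes (c). \qed

\begin{remark}\label{rem:exist}
The same lemmas give global solutions for any rate \eqref{eq:beta} and any bounded initial density with finite area and $p\in\PP$. Approximate the density, and its area, by configurations of mean class $6$. On a bounded interval of $u$, the functions $t$, $m$ and $1/m$ are bounded. The proofs of Lemmas~\ref{lem:window}(a) and~\ref{lem:compact} thus apply with the switching coefficient changed accordingly, and give a generalized solution. Parts (a) and (b) of Lemma~\ref{lem:smooth} do not depend on that coefficient. They show that area is preserved, that $t\to\infty$, that the density stays bounded, and that there are no avalanches.
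\end{remark}

\section{Dynamic scaling for $\alpha<1$}\label{sec:sub}

We prove Theorem~\ref{thm:sub}. We return to the original time unit and keep the normalization $m=1/N$. Constants may now depend on the solution. Put
\[
\ell=\frac1\beta=\frac{m^\alpha}b,\qquad \tau=D\int_0^t\ell\,dt,\qquad H(\tau)=\int_0^\tau N\,d\tau',\qquad \theta=\frac{1+\alpha}2<1 .
\]
Then $\ell$ is nondecreasing, $\ell N\le C$, and $\tau\to\infty$.

\step{1} The relations \eqref{eq:Omega} and \eqref{eq:V} hold with $\beta$ in place of $\ep^{-2}N$, by the same proofs. Since $d\ell=\alpha\ell\,dm/m$, we have $d(\ell V)\le-\frac12|p-\nu|\,dt+C\ell\,dm/m$. Therefore
\begin{equation}\label{eq:lOmega}
\ell+\int_0^t\ell\,d\Omega\le Cm^\theta .
\end{equation}

\step{2} Let $\chi_2$ solve $Q\chi_2=D-v\chi$, which is possible because the right side has $\nu$-mean zero. For $q>0$, set
\[
\phi=x-\frac{1-e^{-qx}}q,\qquad \Psi=\phi+\ell\chi\phi'+\ell^2\chi_2\phi'' .
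\]
These test functions are admissible because area is conserved. We have $\phi(0)=\phi'(0)=0$, $0\le\phi'\le qx$, $0\le\phi''\le q$ and $|\phi'''|\le q^2$. Moreover,
\[
v\,\partial_x\Psi+\beta Q\Psi=D\ell\phi''+\ell^2v\chi_2\phi''' .
\]
The correctors contribute $O(q\ell)$ to $\la\Psi,\mu\ra$. The boundary term, the variation of $\ell$ and the error in \eqref{eq:Omega} each contribute $O(q\ell\,d\Omega)$ to its differential.

Let $U(\tau)=q^{-1}\la1-e^{-qx},\mu\ra$. Then $0\le U\le\min(1,N/q)$, $\la\phi,\mu\ra=1-U$, and $\la\phi'',\mu\ra=qN-q^2U$. By \eqref{eq:weak0} and \eqref{eq:lOmega}, uniformly in $q$ and $\tau$,
\begin{equation}\label{eq:U}
U(0)-U(\tau)=qH(\tau)-q^2\int_0^\tau U\,d\tau'+O\Big(q^2\int_0^\tau\ell N\,d\tau'+qm^\theta\Big).
\end{equation}
Also $U(0)\to1$ as $q\to0$.

\step{3} We claim that $m\le C(1+H)$. This is clear if $m$ is bounded. Otherwise take $q=2/m(\tau)$ in \eqref{eq:U} and let $\tau\to\infty$. The left side is at least $\frac12-o(1)$. The right side is at most $CqH+o(1)$, because $q\ell\le C$. This proves the claim.

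Next take $q=\tau^{-1/2}$. Then \eqref{eq:U} gives $H\le C\sqrt\tau+C(1+H)^\theta$. So for $\tau\ge1$,
\[
H\le C\sqrt\tau,\qquad m\le C\sqrt\tau,\qquad N\le H/\tau\le C\tau^{-1/2}.
\]
In particular $\ell N\to0$. The error in \eqref{eq:U} is thus at most $q^2\omega(\tau)+Cq(1+\tau)^{\theta/2}$, where $\omega$ is independent of $q$, $\omega(\tau)\le C\tau$, and $\omega(\tau)=o(\tau)$ as $\tau\to\infty$.

\step{4} Multiply \eqref{eq:U} by $q^2e^{-q^2\tau}$ and integrate over $\tau>0$. The integrals involving $U$ cancel, and we obtain
\[
q\int_0^\infty e^{-q^2\tau}N\,d\tau\to1\qquad\text{as }q\to0 .
\]
Karamata's Tauberian theorem for monotone densities~\cite[XIII.5]{Feller} states that a monotone function whose Laplace transform is asymptotic to $z^{-1/2}$ as $z\to0$ is asymptotic to $(\pi\tau)^{-1/2}$ as $\tau\to\infty$. Hence $m\sim\sqrt{\pi\tau}$. Integrating $\dot\tau\sim(D/b)(\pi\tau)^{\alpha/2}$ gives the stated growth law.

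\step{5} Fix $z>0$, put $q=z/\sqrt{\tau_*}$, and let $\tau_*\to\infty$. By \eqref{eq:U} and step 4, uniformly for $y\in[0,1]$,
\[
1-U(y\tau_*)=2z\sqrt{y/\pi}-z^2\int_0^yU(y'\tau_*)\,dy'+o(1).
\]
The function $y\mapsto\int_0^\infty e^{-zx}\Gamma(x,y)\,dx$ satisfies this equation without the error term. Gronwall's inequality therefore gives
\[
U(\tau_*)=\int_0^\infty e^{-zx}\sqrt{\tau_*}\,\mu\big(S\times(\sqrt{\tau_*}\,x,\infty)\big)\,dx\longrightarrow\int_0^\infty e^{-zx}\Gamma(x,1)\,dx .
\]
Since $\sqrt{\tau_*}N\to\Gamma(0,1)$, the continuity theorem for Laplace transforms shows that the law of $x/\sqrt{\tau_*}$ converges to the law with tail $e^{-x^2/4}$. As $m\sim\sqrt{\pi\tau_*}$, the law of $x/m$ converges to the law with tail $e^{-\pi\xi^2/4}$. \qed

\end{document}
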